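# Sharp Bounds on the Number of Non-Anticipativity Pairs for Two, Three and Four Parameters Realized in Ordered Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many scenario pairs a minimum set of non-anticipativity constraints (NACs) can be forced to contain. The scenario set is an arbitrary set of $n$ scenarios. Each uncertain parameter is realized gradually, through any number of stages that occur in a fixed order. Our main result is that for three parameters the worst case is $\frac14 n\log_2^2 n+O(n\log n)$ pairs. The upper bound comes from an entropy inequality, and it is asymptotically attained by digital nets, the evenly stratified samples of quasi-Monte Carlo methods. For two parameters we find the worst case exactly, and it is $\frac12 n\log_2 n+O(n)$. For four parameters it is $(\frac38+o(1))n^2$, so only a quarter of the pairs may be removable. The lower bounds apply to every method that selects pairwise NACs among the given scenarios.

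**Keywords:** Stochastic programming, Endogenous uncertainty, Non-anticipativity constraints, Extremal graph theory, Entropy

## 1. Introduction

In a multistage stochastic program (MSSP) with endogenous uncertainty, the decisions determine when information arrives. Two scenarios must receive the same decisions for as long as they cannot be told apart. The standard formulation imposes this with conditional non-anticipativity constraints (NACs) on pairs of scenarios. Many of these constraints follow from others by transitivity.

Christian et al. (2019) give an algorithm, SNAC, that minimizes the number of pairs when the scenario set is incomplete and the parameters are realized gradually. Their experiments show large savings. In one case, 3,840 of 523,776 pairs remain. Their analysis does not say how large the minimum can be, and this quantity limits every algorithm for the same task.

We study this question for parameters whose stages occur in a fixed order, as in their manufacturing and clinical trial models. Let $f_d(n)$ be the largest minimum over all instances with $d$ such parameters and $n$ scenarios, with no limit on the numbers of stages and outcomes. Logarithms are in base 2. We prove

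$$f_2(n)=\tfrac12 n\log n+O(n),\qquad f_3(n)=\tfrac14 n\log^2 n+O(n\log n),\qquad f_4(n)=\left(\tfrac38+o(1)\right)n^2 .$$

By contrast, $d$ instantaneously realized parameters never need more than $2^dn$ pairs, since one forest per set of observed parameters suffices. Thus gradual realization changes the order of growth. Near-linear size is guaranteed for up to three parameters and fails from four onward. The main contribution is the upper bound on $f_3$, including its constant.

Section 1.1 discusses earlier work. Section 2 gives the model and an example, Section 3 proves the bounds, and Section 4 concludes. The inequality behind the three-parameter bound is proved in Appendix A.

### 1.1. Review of the Literature on the Size of NAC Sets

Goel and Grossmann (2006) reduced the NACs for Cartesian scenario sets, and Colvin and Maravelias (2008) did so for clinical trial planning. General scenario sets were treated by Hooshmand and MirHassani (2016) and Boland et al. (2016). The latter characterized the minimal sufficient sets and proved that they have a matroid structure. Lemma 2 below is a form of the minimality arguments of Boland et al. (2016) and Christian et al. (2019), adapted to counting. To our knowledge, the growth of $f_d$ has not been determined before.

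The closest extremal results come from order theory. If every stage eliminates a single scenario, each parameter is a linear order on the scenarios. Our question is then essentially that of the number of edges in a graph of order dimension $d$. The maxima are $n-1$ for $d=2$, $3n-6$ for $d=3$ (Schnyder, 1989), and $(\frac38+o(1))n^2$ for $d=4$ (Agnarsson et al., 1999). General gradual realization replaces linear orders by trees. We show that this changes the order of growth for $d=2,3$ and leaves the asymptotics unchanged for $d=4$.

Several ingredients are known. Our three-parameter example is a classical digital net (Sobol', 1967; Niederreiter, 1992), and the two-parameter bound uses a recurrence of McIlroy (1974). For four parameters, the lower bound is due to Agnarsson et al. (1999), and our upper bound extends their Ramsey argument to trees. The bounds for larger $d$ adapt the lexicographic construction of Spencer (1971) and the monotone subsequence argument of Alon et al. (1985). Atkins (2016) gives related bounds for trees.

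## 2. Problem Formulation and Background

### 2.1. MSSPs with staged parameters

Parameter $\theta_i$, $i=1,\dots,d$, takes values in a finite set $\Theta_i$. The scenario set $S$ is any subset of $\prod_i\Theta_i$ with $n\ge2$ elements.

We call $\theta_i$ *staged* if its events occur in a fixed order. Its first $k$ events reveal which class of a partition $\mathcal P_i^k$ of $\Theta_i$ contains $\theta_i$. The partition $\mathcal P_i^0$ is trivial, each partition refines the previous one, and the last consists of singletons.

An information state is a vector $(k_1,\dots,k_d)$ that counts the events of each parameter. It partitions $S$ into sets of indistinguishable scenarios, which we call *blocks*. A set of pairwise NACs is a graph on $S$. Following Christian et al. (2019, Lemma 2), the graph is *sufficient* if every block of every state induces a connected subgraph.

Let $\nu$ be the least number of edges of a sufficient graph. This is the quantity that SNAC minimizes, and $f_d(n)$ is its maximum over instances with $d$ staged parameters and $n$ scenarios. Clearly $f_1(n)=n-1$. Every block with exactly two elements must be an edge, and all our lower bounds count such blocks.

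All exogenous uncertainty can be counted as one staged parameter, whose events are the time periods. Forbidding some information states can only decrease $\nu$, so our upper bounds remain valid in that case. Some restriction on the order of events is necessary. If the values of a single parameter can be eliminated in any order, then every pair can be a block.

### 2.2. An Illustrative Example

Let $S=\{a,b,c,e\}$, and let each of three parameters be revealed by two yes/no tests. Suppose that the first tests of the three parameters give the partitions

$$\{a,b\},\{c,e\};\qquad \{a,c\},\{b,e\};\qquad \{a,e\},\{b,c\}.$$

With only the first parameter, three pairs suffice. With the first two, four pairs are needed. With all three, every pair is a block, so all six are needed. Theorem 7 extends this example to $\frac14 n\,m(m+1)$ pairs for $n=2^m$ scenarios, and shows that asymptotically no three-parameter instance is worse.

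## 3. The Proposed Approach for Counting NACs

### 3.1. Tree-based model for NACs

A *tree on $S$* is a rooted tree whose leaves are the scenarios and whose internal nodes have two children each. We identify a node with the set of leaves below it. The children of an internal node $u$ are $u_0$ and $u_1$, labeled so that $|u_0|\le|u_1|$.

A tree defines a staged parameter whose $k$th event reveals the $k$th step on the path from the root to the scenario. For trees $T_1,\dots,T_d$, the blocks are the nonempty intersections of $d$ nodes, one from each tree.

**Lemma 1.** *The maximum $f_d(n)$ is attained by an instance given by $d$ trees.*

**Proof.** The classes of the partitions $\mathcal P_i^k$ induce subsets of $S$, any two of which are nested or disjoint. A maximal family of nonempty sets with this property is the node set of a tree. Extend the family of each parameter to a maximal one. Every old block remains a block, so $\nu$ does not decrease. ∎

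**Definition 1.** Take one internal node from each tree and let $X$ be their intersection. This tuple of nodes is *critical* if the children of each node divide $X$ into the same two nonempty *sides*. We call $X$ its *cell*.

**Lemma 2.** *For an instance given by trees, $\nu$ equals the number of critical tuples. Choosing one edge between the two sides of each critical tuple gives a minimum sufficient graph.*

**Proof.** A cell is a block, so a sufficient graph has an edge between its two sides. This edge determines the tuple, because each node of the tuple is the smallest node of its tree that contains both endpoints. Hence $\nu$ is at least the number of critical tuples.

Now choose one edge for each critical tuple. We show by induction on $|X|$ that every block $X$ is connected. Let $|X|\ge2$, and take the smallest node containing $X$ in each tree. These nodes have intersection $X$. Each divides $X$ into two smaller blocks, which are connected by induction. If all the divisions agree, the tuple is critical and its edge joins the two sides. Otherwise, some part of one division meets both parts of another, and again $X$ is connected. ∎

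**Lemma 3.** *Let $d\ge2$. Two critical tuples that differ in exactly one node have disjoint cells.*

**Proof.** Suppose that the cells meet. The two differing nodes are then nested, say $w\subsetneq w'$, so $w$ lies in a child of $w'$. The cell belonging to $w$ therefore lies in one side of the cell belonging to $w'$. It is thus contained in one child of any node that the tuples share. This contradicts criticality. ∎

### 3.2. Two parameters

Let $g(n)$ be the total number of ones in the binary expansions of $0,1,\dots,n-1$. McIlroy (1974) shows that

$$g(a)+g(b)+\min(a,b)\le g(a+b).$$

Also $g(n)=\frac12n\log n+O(n)$, with no error term when $n$ is a power of two.

**Theorem 4.** *For two staged parameters, $f_2(n)=g(n)$.*

**Proof.** Fix an internal node $u$ of $T_1$. The critical pairs containing $u$ have disjoint cells by Lemma 3, and each cell meets $u_0$. Hence $\nu\le\sum_u|u_0|$. This sum is at most $g(n)$, by induction on $T_1$ and McIlroy's inequality.

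For the lower bound, let the scenarios be $0,\dots,n-1$, written with $\lceil\log n\rceil$ bits. One parameter reveals the bits from the left, and the other from the right. Any two scenarios that differ in exactly one bit form a block, and there are $g(n)$ such pairs. ∎

### 3.3. Three parameters

We will charge each critical triple to the three pairs of nodes that it contains. The charge received by a pair will be bounded by entropy terms whose sums telescope. Write

$$\varphi(x)=x\log x,\qquad \eta(x,y)=\varphi(x+y)-\varphi(x)-\varphi(y),\qquad H(p)=\eta(p,1-p),$$

with $\varphi(0)=0$. Thus $H$ is the binary entropy and $\eta(x,y)=(x+y)H(x/(x+y))$. For every tree $T$ and every $X\subseteq S$, telescoping gives

$$\sum_{v\in T}\eta(|X\cap v_0|,|X\cap v_1|)=\varphi(|X|).\tag{1}$$

Here and below, sums over a tree run over its internal nodes.

Unbalanced nodes are the main difficulty, since a tree may contain many of them and each carries little entropy. We classify a node $u$ by $p=|u_0|/|u|$ and give it two weights and a surcharge.

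| Type | Range | $\omega_0^u$ | $\omega_1^u$ | $\lambda_u$ |
|---|---|---|---|---|
| I | $2/11\le p\le 1/2$ | $3/2$ | $1/2$ | $0$ |
| II | $1/13\le p<2/11$ | $3$ | $1/6$ | $9/4$ |
| III | $p<1/13$ | $5$ | $0$ | $4$ |

Put $\omega_u(x)=\omega_0^ux+\omega_1^u(1-x)$. Then

$$\omega_u(p)\le H(p).\tag{2}$$

By concavity of $H$, it is enough to check (2) at the ends of the three ranges. There we have $H(0)=0$, $H(1/13)>0.391>5/13$, $H(2/11)>0.684>15/22$ and $H(1/2)=1$.

**Lemma 5.** *Every tree $T$ on $S$ satisfies*

$$W(T):=\sum_{u\in T}\big(\omega_0^u\,\varphi(|u_0|)+\omega_1^u\,\varphi(|u_1|)\big)\le\tfrac12n\log^2n+6n\log n .$$

**Proof.** Fix $u$ and put $\ell_i=\log(|u|/|u_i|)$. By (2), $\sum_i(\omega_i^u-\ell_i)|u_i|\le0$. Since $\log|u_0|\ge0$, it follows that

$$\sum_i(\omega_i^u-\ell_i)\,|u_i|\log|u_i|\le(\omega_1^u-\ell_1)\,|u_1|\log\frac{|u_1|}{|u_0|}\le\omega_1^u\,|u_1|\,\ell_0 .$$

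For type III the last expression is zero. For the other types $|u_1|\le12|u_0|$, so it is at most $6|u_0|\ell_0\le6\eta(|u_0|,|u_1|)$.

Moreover, $2\ell_i\log|u_i|\le\log^2|u|-\log^2|u_i|$. The term of $u$ in $W(T)$ is therefore at most

$$\tfrac12\Big(|u|\log^2|u|-\sum_i|u_i|\log^2|u_i|\Big)+6\eta(|u_0|,|u_1|).$$

Sum over $u$. The first part telescopes, and (1) evaluates the second. ∎

For internal nodes $u,v$ of different trees, define the nonnegative *prices*

$$\alpha_{uv}=4+\lambda_u+\lambda_v,\qquad \beta_{uv}=4-\min(\lambda_u,\lambda_v).$$

For a nonnegative $2\times2$ table $(n_{ij})$, define

$$J=\eta(n_{00}+n_{10},\,n_{01}+n_{11})-\eta(n_{00},n_{01})-\eta(n_{10},n_{11}).$$

This is the total of the table times the mutual information between its row and its column. In particular, $J\ge0$.

**Lemma 6.** *There is an absolute constant $\gamma$ such that, for all types of $u,v$ and all nonnegative tables,*

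$$\alpha_{uv}\min(n_{00},n_{11})+\beta_{uv}\min(n_{01},n_{10})\le\sum_i\omega_i^u\,\eta(n_{i0},n_{i1})+\sum_j\omega_j^v\,\eta(n_{0j},n_{1j})+\gamma J.$$

The proof is in Appendix A.

**Theorem 7.** *For three staged parameters,*

$$f_3(n)=\tfrac14n\log^2n+O(n\log n).$$

*For $n=2^m$, an instance with $m$ yes/no stages per parameter needs at least $\frac14n\,m(m+1)$ pairs.*

**Proof.** *Upper bound.* By Lemmas 1 and 2, it suffices to count the critical triples of three trees. In a critical triple, call two nodes $u,v$ *aligned* if $u_0$ and $v_0$ contain the same side of the cell, and *opposed* otherwise. The triple charges $\alpha_{uv}$ to each of its aligned pairs and $\beta_{uv}$ to each of its opposed pairs.

There are only two sides, so either all three pairs are aligned or exactly one is. In the first case the total charge is at least 12. In the second case, let $u,v$ be the aligned pair and $w$ the third node. The total charge is

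$$\alpha_{uv}+\beta_{uw}+\beta_{vw}\ge(4+\lambda_u+\lambda_v)+(4-\lambda_u)+(4-\lambda_v)=12 .$$

So the sum of all charges is at least $12\nu$.

Now fix $u\in T_1$ and $v\in T_2$, and put $n_{ij}=|u_i\cap v_j|$. The critical triples containing $u$ and $v$ have disjoint cells by Lemma 3. If $u,v$ are aligned in a triple, its cell meets both $u_0\cap v_0$ and $u_1\cap v_1$. Hence there are at most $\min(n_{00},n_{11})$ such triples. Likewise, $u,v$ are opposed in at most $\min(n_{01},n_{10})$ triples. The charge received by $(u,v)$ is thus at most the left side of the inequality in Lemma 6.

We sum the right side of that inequality over $u\in T_1$ and $v\in T_2$. By (1) with $X=u_i$, the first term sums to $W(T_1)$. Symmetrically, the second sums to $W(T_2)$. Two applications of (1) give

$$\sum_{u\in T_1}\sum_{v\in T_2}J=\sum_{u\in T_1}\big(\varphi(|u|)-\varphi(|u_0|)-\varphi(|u_1|)\big)=n\log n .$$

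The same holds for the other two pairs of trees. Lemma 5 now yields

$$12\nu\le2\big(W(T_1)+W(T_2)+W(T_3)\big)+3\gamma n\log n\le3n\log^2n+(36+3\gamma)\,n\log n .$$

*Lower bound.* Let $m=\lceil\log n\rceil$ and take the scenarios $0,\dots,n-1$. Identify each with the polynomial $P\in\mathbb F_2[Z]$ whose coefficients are its $m$ binary digits. After $k$ events:

- the first parameter reveals the top $k$ coefficients of $P$;
- the second reveals $P\bmod Z^k$;
- the third reveals $P\bmod (Z+1)^k$.

Consider a state with $k_2+k_3=e\le m-1$ and $k_1=m-1-e$. The difference of two indistinguishable scenarios has degree at most $e$ and is divisible by $D=Z^{k_2}(Z+1)^{k_3}$. It is therefore $0$ or $D$. Hence $\{P,P+D\}$ is a block whenever both members lie in $S$.

Adding $D$ pairs up the integers in each interval $[j2^{e+1},(j+1)2^{e+1})$. There are $e+1$ choices of $D$ of degree $e$, and different choices give different pairs. Consequently,

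$$\nu\ge\sum_{e=0}^{m-1}(e+1)\,2^e\left\lfloor\frac n{2^{e+1}}\right\rfloor\ge\tfrac14n\,m(m+1)-m2^m .$$

Since $2^m<2n$, this proves the asymptotic bound. For $n=2^m$ the sum equals $\frac14n\,m(m+1)$. ∎

**Remark 1.** Suppose that $n=2^m$ and $T_3$ is perfectly balanced. A critical triple with third node $w$ gives a critical pair of the other two trees restricted to $w$, and distinct triples give distinct pairs. By Theorem 4,

$$\nu\le\sum_{w\in T_3}\tfrac12|w|\log|w|=\tfrac14n\,m(m+1).$$

The polynomial example is therefore exactly extremal among such instances. This short argument fails for general trees, where the sum can have order $n^2\log n$.

### 3.4. Four or more parameters

The lower bound in this section uses the manufacturing model of Christian et al. (2019). There, stage $k$ of a product reveals whether the product fails at that stage.

**Theorem 8.** *For four staged parameters, $f_4(n)=(\frac38+o(1))n^2$. For every $d\ge4$,*

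$$\Big(1-\frac1r\Big)\binom n2\le f_d(n)\le\Big(1-\frac1{r'}\Big)\frac{n^2}2,\qquad r=2^{\binom{d-1}{\lfloor d/2\rfloor-1}-1},\quad r'=2^{2^{d-1}} .$$

*The lower bound holds in the manufacturing model with $d$ products and $n$ outcomes per product.*

**Proof.** *Lower bound.* Let $P_1,\dots,P_k$ be the $\lfloor d/2\rfloor$-element subsets of $\{1,\dots,d\}$ that contain 1, so that $r=2^{k-1}$. For $j\ne j'$, each of $P_j$ and its complement meets each of $P_{j'}$ and its complement.

The scenarios are $n$ distinct words, each consisting of $k-1$ bits followed by an integer. We spread them as evenly as possible over the $r$ bit prefixes. Let $<_i$ be the lexicographic order in which position $j$ is compared increasingly if $i\in P_j$, and decreasingly otherwise. The outcome of product $i$ in a scenario is the rank of that scenario in $<_i$. A higher rank means that the product passes more stages.

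Let $a,b$ have different prefixes. The scenarios that, in every order, are at least the smaller of $a,b$ form a block. Let $c$ be a third scenario, which first differs from $a$ at position $j$ and from $b$ at position $j'$. The set $\{i:c<_ia\}$ is $P_j$ or its complement, and similarly for $b$.

If $j\ne j'$, these two sets meet. If $j=j'$, then $j<k$, so $a$ and $b$ have the same bit at position $j$ and the two sets coincide. In both cases $c$ is below $a$ and $b$ in some order, so the block is $\{a,b\}$. At least $(1-1/r)\binom n2$ pairs have different prefixes. For $d=4$ we have $r=4$.

*Upper bound for general $d$.* Take $d$ trees and the graph $G$ of Lemma 2. Write $ab|_ic$ if some node of $T_i$ contains $a,b$ but not $c$. For three distinct scenarios, exactly one of the three possible relations holds in each tree. We use three facts.

- **(a)** If $ac|_ib$ for all $i$, then $ab$ and $cb$ are not both edges, since they would belong to the same critical tuple.
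- **(b)** If $ab$ is an edge and $ab|_ic$ holds for no $i$, then $c$ lies in one side of the cell of $ab$. So either $ac|_ib$ for all $i$, or $bc|_ia$ for all $i$.
- **(c)** If $ac|_ib$ and $a'c|_ib$ with $a\ne a'$, then $aa'|_ib$.

For each tree, order the leaves so that its nodes are intervals. The Erdős–Szekeres theorem says that $q^2+1$ distinct numbers contain a monotone subsequence of length $q+1$. Applying it $d-1$ times, any $r'+1$ scenarios include three, $a,c,b$, with $c$ between $a$ and $b$ in all $d$ orders. By (a) and (b), these three do not form a triangle. Thus $G$ has no clique of size $r'+1$, and Turán's theorem gives the bound.

*Upper bound for $d=4$.* We show that, for some absolute constant $L$, the graph $G$ contains no complete 5-partite subgraph with parts of size $L$. The Erdős–Stone theorem then gives at most $(\frac38+o(1))n^2$ edges.

Suppose that there is such a subgraph with $L$ large, and order each part. By the product Ramsey theorem (Graham et al., 1990), we can shrink the parts to size three so that they are *homogeneous*. This means that, in each tree, the relation on a triple not contained in one part depends only on the parts of its members and their order within the parts.

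For an edge $ab$ of this subgraph and any other of its vertices $c$, we claim that

$$ab|_ic\quad\text{for some }i.\tag{3}$$

Otherwise, by (b), we may assume that $ac|_ib$ for all $i$. By (a), $c$ is in the part of $b$. Take $a'\ne a$ in the part of $a$. Homogeneity gives $a'c|_ib$ for all $i$, and then (c) gives $aa'|_ib$ for all $i$. This contradicts (a).

For distinct parts $A,B$, take $a<a'$ in $A$ and $b\in B$. Let $D(A,B)$ be the set of indices $i$ for which $aa'|_ib$ fails. Call $i\in D(A,B)$ *negative* if $a'b|_ia$, and *positive* if $ab|_ia'$. By (3), both signs occur.

Write $A=\{a_1<a_2<a_3\}$. By (c), a negative index satisfies $a_2a_3|_ia_1$, and a positive index satisfies $a_1a_2|_ia_3$. So the sign of $i$ depends on $A$ but not on $B$.

If $i\in D(A,B)$, then homogeneity and (c) give $bb'|_ia$ for distinct $b,b'\in B$ and some $a\in A$. Hence $i\notin D(B,A)$. There are only four indices, so $D(A,B)$ and $D(B,A)$ are complementary sets of size two.

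Let $C$ be a third part. By (3) and homogeneity, some $i$ satisfies $bc|_ia$ for all $a\in A$, $b\in B$, $c\in C$. By (c), this $i$ is in neither $D(B,A)$ nor $D(C,A)$. It therefore lies in $D(A,B)\cap D(A,C)$.

For fixed $A$, the sets $D(A,B)$ are thus pairwise intersecting edges of a bipartite graph, whose two vertex classes are the signs. Such edges have a common vertex $i(A)$. Since $D(A,B)$ and $D(B,A)$ are disjoint, different parts have different indices $i(A)$. Five parts would need five indices, a contradiction. ∎

## 4. Conclusions

For arbitrary scenario sets and staged parameters, the worst-case number of NAC pairs is asymptotically $\frac12n\log n$, $\frac14n\log^2n$ and $\frac38n^2$ for two, three and four parameters. For fixed large $d$ and $n\to\infty$, the fraction of pairs guaranteed to be removable is only $2^{-2^{(1+o(1))d}}$. As a concrete case, with 1,024 scenarios our three-parameter example needs at least 28,160 pairs, and the four-product example needs at least 393,216.

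Theorem 7 also has a consequence for sampling. The most evenly stratified samples of three parameters are asymptotically the most expensive ones to link by NACs.

The bounds concern pairwise NACs among the given scenarios and do not cover formulations with auxiliary scenarios or other kinds of constraints. We have not optimized the constant $\gamma$, and we have not determined the leading constant of $f_d$ for $d\ge5$. It is also open whether $f_3(2^m)=2^{m-2}m(m+1)$ holds exactly, without the balance assumption of Remark 1.

## Appendix A. Proof of Lemma 6

If a row or a column of the table is zero, the left side vanishes and there is nothing to prove. Otherwise, scale the table to total 1. Write $\bar x=1-x$. Let the row sums be $x_0=x$, $x_1=\bar x$, and the column sums $y_0=y$, $y_1=\bar y$. Then

$$n_{ij}=x_iy_j+(-1)^{i+j}\delta$$

for some $\delta$. Drop the subscripts of $\alpha$ and $\beta$, and put

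$$t=\min(x,\bar x,y,\bar y),\qquad \zeta=1-2t+\lambda_u+\lambda_v\le9,$$

$$\mu=\min(xy,\bar x\bar y),\qquad \mu'=\min(x\bar y,\bar xy).$$

We use the concave Lipschitz function $h(x)=\min(H(x),11x,11\bar x)$ in place of $H$, and define

$$F(x,y)=\omega_u(x)h(y)+\omega_v(y)h(x)-\alpha\mu-\beta\mu'.$$

Steps 1 and 2 show that, for an absolute constant $\varepsilon>0$,

$$F(x,y)\ge\varepsilon\zeta\mu .\tag{4}$$

This gives the case $\delta=0$ with some slack. Step 3 uses the slack to handle general $\delta$.

**Step 1. Reduction to one variable.** By symmetry between $u$ and $v$, assume that $x\in\{t,\bar t\}$. As $y$ ranges over $[t,\bar t]$, the quantity $\zeta$ is constant, while $\mu$, $\mu'$ and $\omega_v(y)$ are affine. Hence $F-\varepsilon\zeta\mu$ is concave in $y$, and it suffices to check $y\in\{t,\bar t\}$.

The functions $\omega_u,\omega_v$ are increasing, so $F(\bar t,\bar t)\ge F(t,t)$, and $\mu$ is the same at these two points. The point $(\bar t,t)$ becomes $(t,\bar t)$ when $u$ and $v$ are exchanged. Two points remain:

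$$F(t,t)=h(t)\big(\omega_u(t)+\omega_v(t)\big)-t(\alpha t+\beta\bar t),\qquad \mu=t^2,$$

$$F(t,\bar t)=h(t)\big(\omega_u(t)+\omega_v(\bar t)\big)-t(\alpha\bar t+\beta t),\qquad \mu=t\bar t .$$

At $(t,\bar t)$ we may assume that $v$ has type I. Indeed, since $\bar t\ge\frac12$, changing $v$ from type I to type II or III raises $\omega_v(\bar t)$ by at least $\frac76\bar t$ or $3\bar t$, respectively. It raises the subtracted term by at most $\frac94t\bar t$ or $4t\bar t$. As $h(t)\ge2t$, it raises $F$ by at least $\mu/12$. So (4) for type I implies (4) for the other types, with a smaller $\varepsilon$.

At either point, write $F=t\,\Omega\,(h(t)/t-Q)$, where $\Omega$ is the sum of the two weights in the formula above. Since $\omega_u(\xi),\omega_v(\xi)\ge\xi$, we have $t\,\Omega\ge\mu$. It therefore suffices to prove

$$h(t)/t-Q\ge\varepsilon\zeta.\tag{5}$$

In the variable $N=1/t\ge2$, direct substitution gives $Q=q-b/(N+\kappa)$ with the following values.

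| Point | Types of $u,v$ | $\alpha$ | $\beta$ | $q$ | $b$ | $\kappa$ | $Q$ at $N=2$ |
|---|---|---|---|---|---|---|---|
| $(t,t)$ | I, I | 4 | 4 | 4 | 8 | 2 | 2 |
| $(t,t)$ | I, II | 25/4 | 4 | 6 | 249/8 | 23/4 | 123/62 |
| $(t,t)$ | I, III | 8 | 4 | 8 | 88 | 12 | 12/7 |
| $(t,t)$ | II, II | 17/2 | 7/4 | 21/4 | 69 | 17 | 123/76 |
| $(t,t)$ | II, III | 41/4 | 7/4 | 21/2 | 885/2 | 47 | 72/49 |
| $(t,t)$ | III, III | 12 | 0 | 6/5 | 0 | 0 | 6/5 |
| $(t,\bar t)$ | I, I | 4 | 4 | 2 | 0 | 0 | 2 |
| $(t,\bar t)$ | II, I | 25/4 | 4 | 15/4 | 219/40 | 11/10 | 123/62 |
| $(t,\bar t)$ | III, I | 8 | 4 | 16/3 | 152/9 | 8/3 | 12/7 |

**Step 2. Proof of (5).** We have $h(t)/t=\min(11,R(N))$, where $R(N)=\varphi(N)-\varphi(N-1)$. In every row $11-Q\ge\frac12$, so only $R$ needs attention. We have $R(2)=2$. By convexity of $1/\xi$,

$$R'(N)=\frac1{\ln2}\int_{N-1}^N\frac{d\xi}{\xi}\ge\frac1{(N-\frac12)\ln2}.$$

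Hence $R(N)\ge\log\frac{8N-4}3$, and so

$$R(N)-Q\ge\Phi(N):=\log\frac{8N-4}3-q+\frac b{N+\kappa}.$$

The function $\Phi$ tends to infinity. By the last column of the table, $\Phi(2)=0$ in the two rows of types I, I, and $\Phi(2)>0$ in the others.

The derivative $\Phi'$ has the sign of the quadratic

$$(N+\kappa)^2-(N-\tfrac12)\,b\ln2 .$$

Since $(N+\kappa)^2\ge(N-\frac12)(4\kappa+2)$, this quadratic is positive whenever $b\ln2<4\kappa+2$. That condition holds in all rows except two. In those two rows, the only interior local minimum of $\Phi$ is at the larger root of the quadratic.

- For types I, III, the root lies in $(31,32)$. There $\Phi\ge\log\frac{244}3-8+\frac{88}{44}>0$.
- For types II, III, the root lies in $(200,203)$. There $\Phi\ge\log532-10.5+\frac{442.5}{250}>0$.

Thus $\inf_{N\ge2}\Phi>0$ in every row other than those of types I, I. In the rows of types I, I we have $\zeta=1-2/N$, $\Phi(2)=0$ and $\Phi'>0$ on $[2,\infty)$. So $\Phi/\zeta$ is bounded below by a positive constant on $(2,\infty)$. This proves (5), and hence (4).

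**Step 3. General tables.** The function $h$ is Lipschitz and agrees with $H$ near $\frac12$. So $|h'(\xi)|\le C|1-2\xi|$ almost everywhere, for an absolute constant $C$. Integrating gives

$$h(y+\Delta)\ge h(y)-C\big(|1-2y|\,|\Delta|+\Delta^2\big).$$

For row $i$, let $\Delta_i=n_{i0}/x_i-y=\pm\delta/x_i$. Then $\eta(n_{i0},n_{i1})\ge x_ih(y+\Delta_i)$. Pinsker's inequality gives $\sum_ix_i\Delta_i^2\le J$. The weights are at most 5 and $|1-2y|\le\zeta$, so

$$\sum_i\omega_i^u\,\eta(n_{i0},n_{i1})\ge\omega_u(x)h(y)-5C\big(2\zeta|\delta|+J\big).$$

The analogous bound holds for the columns.

The left side of Lemma 6 equals $\alpha\mu+\beta\mu'+(\alpha-\beta)\delta$, and $0\le\alpha-\beta\le2\zeta$. By (4), the right side minus the left side is therefore at least

$$\varepsilon\zeta\mu-C_1\big(\zeta|\delta|+J\big)+\gamma J,\tag{6}$$

where $C_1$ is an absolute constant.

Finally, relative entropy dominates squared Hellinger distance, so

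$$J\ge\sum_{i,j}\big(\sqrt{n_{ij}}-\sqrt{x_iy_j}\big)^2\ge\big(\sqrt{\mu+\delta}-\sqrt\mu\big)^2 .$$

Hence $|\delta|\le2\sqrt{\mu J}+J$, and consequently

$$C_1|\delta|\le\varepsilon\mu+(C_1^2/\varepsilon+C_1)J .$$

Since $\zeta\le9$, expression (6) is nonnegative for $\gamma=10C_1+9C_1^2/\varepsilon$. ∎

## References

Agnarsson, G., Felsner, S., Trotter, W.T., 1999. The maximum number of edges in a graph of bounded dimension, with applications to ring theory. Discrete Mathematics 201, 5–19.

Alon, N., Füredi, Z., Katchalski, M., 1985. Separating pairs of points by standard boxes. European Journal of Combinatorics 6, 205–210.

Atkins, R., 2016. Betweenness and nonbetweenness. arXiv:1602.05798.

Boland, N., Dumitrescu, I., Froyland, G., Kalinowski, T., 2016. Minimum cardinality non-anticipativity constraint sets for multistage stochastic programming. Mathematical Programming 157, 69–93.

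Christian, B., Vinel, A., Zheng, Z., Cremaschi, S., 2019. A graph theoretic approach to non-anticipativity constraint generation in multistage stochastic programs with incomplete scenario sets. arXiv:1908.01792.

Colvin, M., Maravelias, C.T., 2008. A stochastic programming approach for clinical trial planning in new drug development. Computers & Chemical Engineering 32, 2626–2642.

Goel, V., Grossmann, I.E., 2006. A class of stochastic programs with decision dependent uncertainty. Mathematical Programming 108, 355–394.

Graham, R.L., Rothschild, B.L., Spencer, J.H., 1990. Ramsey Theory, 2nd ed. Wiley.

Hooshmand Khaligh, F., MirHassani, S.A., 2016. Efficient constraint reduction in multistage stochastic programming problems with endogenous uncertainty. Optimization Methods and Software 31, 359–376.

McIlroy, M.D., 1974. The number of 1's in binary integers: bounds and extremal properties. SIAM Journal on Computing 3, 255–261.

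Niederreiter, H., 1992. Random Number Generation and Quasi-Monte Carlo Methods. SIAM.

Schnyder, W., 1989. Planar graphs and poset dimension. Order 5, 323–343.

Sobol', I.M., 1967. On the distribution of points in a cube and the approximate evaluation of integrals. USSR Computational Mathematics and Mathematical Physics 7(4), 86–112.

Spencer, J., 1971. Minimal scrambling sets of simple orders. Acta Mathematica Academiae Scientiarum Hungaricae 22, 349–353.
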